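# Deconvolution of multivariate densities under convexity constraints via a multiscale combinatorial approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\mathbb L^1$ minimax risk for a density on $\mathbb R^d$, $d\ge2$, observed through additive errors of known law and of any polynomial degree of ill-posedness $\beta>0$. For log-concave densities under a fixed exponential envelope, the rate is $n^{-2/(d+4+2\beta)}$ when $\beta<3/2$ and $n^{-2/(d+1+4\beta)}$ when $\beta>3/2$. At $\beta=3/2$ a logarithmic loss is unavoidable; we bound its exponent without determining it. We also find the rates for bounded unimodal densities on a ball, and for uniform densities on convex subsets of a ball with volume bounded below. For the latter, the regime changes at $\beta=1/2$. The upper bounds only require a lower bound on the characteristic function of the errors. The lower bounds require the matching decay (isotropic, in the case of convex sets) and a positive error density with regular tails.

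*Keywords.* Density deconvolution, log-concavity, convex bodies, minimax rates, combinatorial method.

## 1. Introduction

We observe $n$ independent copies of
$$Y=X+\varepsilon,$$
where $X$ and $\varepsilon$ are independent random vectors of $\mathbb R^d$, with $d\ge2$. The density $q$ of $\varepsilon$ is known, and its Fourier transform decays polynomially with exponent $\beta$. We wish to recover the density $f_0$ of $X$ in the $\mathbb L^1$ norm, knowing its shape but nothing about its smoothness.

Under smoothness assumptions this problem is well understood, see [7, 13, 18]. For instance, two bounded derivatives lead to the rate $n^{-2/(d+4+2\beta)}$ on a bounded domain. Shape constraints are also well understood when there is no noise. For log-concave densities, Kim and Samworth [15] studied the Hellinger loss. After a first bound in [11], Kur, Dagan and Rakhlin [17] showed that the $\mathbb L^1$ rate is $n^{-2/(d+4)}$. Without noise, log-concavity is thus worth exactly two derivatives. For uniform densities on convex bodies the rate is $n^{-2/(d+1)}$, see [3, 19].

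Much less is known when noise and shape constraints are combined. Tests and confidence statements on the line are given in [6, 21]. The closest work is that of Marteau and Sart [20], who associate the combinatorial method of [10, 23] with median of means estimators. For $d=1$ and $\beta<1/2$, they obtain the minimax rates up to logarithms for unimodal densities, and for concave densities whose derivative has bounded variation. In higher dimension, there are results on planar edges in Gaussian white noise [5, 14] and on convex supports under Gaussian errors [4]. Treating a log-concave density merely as a function of bounded variation leads to the slow rate $n^{-1/(d+2+2\beta)}$, as in [8]. To our knowledge, the minimax rate of log-concave deconvolution was not known.

We obtain the following rates. The classes are defined in Section 3. The upper bounds hold under Assumption 1 below, and the lower bounds under Assumption 2, with a single block for the last row.

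| Class | Minimax $\mathbb L^1$ rate |
|---|---|
| Log-concave, exponential envelope | $n^{-2/(d+4+2\beta)}$ if $\beta<3/2$; $\ n^{-2/(d+1+4\beta)}$ if $\beta>3/2$ |
| Unimodal, bounded, on a ball | $n^{-2/(d+5+4\beta)}$ |
| Uniform on a convex subset of a ball, volume bounded below | $n^{-2/(d+1+4\beta)}$ if $\beta<1/2$; $\ (n\log n)^{-2/(d+3)}$ if $\beta=1/2$; $\ n^{-2/(d+2+2\beta)}$ if $\beta>1/2$ |

Log-concavity is therefore worth two derivatives if and only if $\beta<3/2$, a threshold that does not depend on the dimension. Laplace errors lie beyond it. In that regime, the risk comes from a thin layer in which the density drops steeply. At $\beta=3/2$, our two bounds differ by a power of $\log n$.

The proof for log-concave densities has two ingredients. The first is a procedure, valid for any model, that applies the combinatorial method separately in each frequency band. The second is geometric. For each $t$, a truncated log-concave function splits into a part whose second derivatives have mass of order $1/t$ and an edge of width $t$. The entropy bound for these edges is smaller than that for the whole class by a factor $\sqrt t$.

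We use the following notation. The closed unit ball is $B$. Depending on the context, $|\cdot|$ is the Euclidean norm, the Lebesgue measure or the cardinality. We set $f^\star(\xi)=\int e^{i\langle\xi,x\rangle}f(x)\,dx$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and
$$\|\varphi\|_{H^s}^2=(2\pi)^{-d}\int\langle\xi\rangle^{2s}|\varphi^\star|^2,\qquad D_z^2f=f(\cdot+z)+f(\cdot-z)-2f .$$
The $\mathbb L^1$ distance from $f$ to a set $\mathcal G$ is $\operatorname{dist}(f,\mathcal G)$, and
$$R_n(\mathcal F)=\inf_{\hat f}\sup_{f_0\in\mathcal F}\mathbb E\|\hat f-f_0\|_1 .$$
We always take $n\ge2$. Unless otherwise stated, the constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $d$, $\beta$, $q$ and the parameter $M$ of the class.

Section 2 contains the assumptions and two basic tools. The risk bounds are stated in Section 3, the estimators are built in Section 4, and the proofs are in Section 5.

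## 2. Preliminaries

### 2.1. Assumptions on the error density

The upper bounds use only the usual condition of ordinary smoothness.

**Assumption 1.** There are $\kappa,\beta>0$ such that $|q^\star(\xi)|\ge\kappa^{-1}\langle\xi\rangle^{-\beta}$ for all $\xi\in\mathbb R^d$.

For the lower bounds, we allow the error to consist of independent blocks of coordinates. We write $m=\lceil\beta\rceil$.

**Assumption 2.** We have $q(x)=q_1(x^{(1)})\cdots q_r(x^{(r)})$ and $\beta=\beta_1+\dots+\beta_r$ with all $\beta_l>0$, where for each $l$:

1. $|q_l^\star(\xi)|\le C\langle\xi\rangle^{-\beta_l}$ for all $\xi$;
2. $q_l$ is bounded away from zero on compact sets;
3. outside some ball, $q_l$ is of class $C^m$ and $|\partial^\alpha q_l|\le Cq_l$ for $|\alpha|\le m$.

For every $\beta>0$, the density with $q^\star=\langle\xi\rangle^{-\beta}$ satisfies both assumptions with $r=1$. Indeed, it is proportional to $|x|^\nu K_\nu(|x|)$ with $\nu=(\beta-d)/2$, and the third condition follows from the asymptotics of the Bessel functions. The value $\beta=2$ gives the multivariate Laplace law. Independent Laplace coordinates satisfy both assumptions with $r=d$ and $\beta=2d$.

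### 2.2. Estimation of a linear functional

As in [20], we combine Fourier inversion with a median of means, so that only second moments are needed.

**Proposition 1.** *Under Assumption 1, for each real $\varphi\in H^\beta$ and $u\ge1$ there is an estimator $Z_u(\varphi)$ such that, for every bounded density $f_0$, with probability at least $1-e^{-u}$,*
$$\Big|Z_u(\varphi)-\int\varphi f_0\Big|\le C\kappa\|\varphi\|_{H^\beta}\sqrt{\frac{\|f_0\|_\infty\,u}{n}} .$$
*The constant $C$ is universal.*

### 2.3. A tool for lower bounds

Under Assumption 2, we put
$$Q(g)=\int|g^\star(\xi)|^2\prod_{l=1}^r\langle\xi^{(l)}\rangle^{-2\beta_l}\,d\xi .$$

**Proposition 2.** *Under Assumption 2, there is $c_1>0$ with the following property. Let $g_1,\dots,g_N$ have disjoint supports. Suppose that the functions $f+\sum_k\omega_kg_k$, $\omega\in\{0,1\}^N$, are bounded densities that vanish outside $B$ and belong to $\mathcal F$. If $nQ(g_k)\le c_1$ for all $k$, then*
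$$R_n(\mathcal F)\ge\frac14\sum_k\|g_k\|_1 .$$

## 3. Non-asymptotic risk bounds

### 3.1. A bound for arbitrary models

Fix an even $C^\infty$ density $\Phi$ supported in $B$. Set $\Phi_h=h^{-d}\Phi(\cdot/h)$, $h_j=2^{-j}$ and
$$\Psi_0=\Phi,\qquad\Psi_j=\Phi_{h_j}-\Phi_{h_{j-1}}\quad(j\ge1).$$
The statistician provides a finite list of candidates for each component $\Psi_j*f_0$.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $\mathcal F$ be a nonempty set of densities, let $J<n$, and let $\mathcal G_0,\dots,\mathcal G_J$ be nonempty finite subsets of $\mathbb L^1$. Suppose that $|\{g\ne0\}|\le v_j$ for all $g\in\mathcal G_j$. Then there is an estimator $\hat f\in\mathcal F$ such that, for every bounded density $f_0$,*
$$
\begin{aligned}
\mathbb E\|\hat f-f_0\|_1\le{}&\operatorname{dist}(f_0,\mathcal F)+2\|f_0-\Phi_{h_J}*f_0\|_1+\frac3n\\
&+\sum_{j=0}^J\Bigg\{6\operatorname{dist}(\Psi_j*f_0,\mathcal G_j)+C\kappa h_j^{-\beta}\sqrt{\frac{\|f_0\|_\infty\,v_j\log(n|\mathcal G_j|)}{n}}\Bigg\},
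\end{aligned}\tag{1}
$$
*where $C$ depends only on $d$, $\beta$ and $\Phi$.*

Different candidates may have different supports. For shape-constrained models, both $v_j$ and $\log|\mathcal G_j|$ can be taken smaller at high frequencies, which offsets part of the factor $h_j^{-\beta}$.

In the next statements $M\ge1$, and $M_d$ is a sufficiently large constant depending only on $d$.

### 3.2. Estimation of a log-concave density

Let $\mathcal L(M)$ be the set of log-concave densities on $\mathbb R^d$ such that $f(x)\le Me^{-|x|/M}$. Their supports are unknown and may be unbounded. By the envelope bound of [15], any family of log-concave densities with bounded means and with covariance eigenvalues bounded above and below lies in some $\mathcal L(M)$. Our main result is the following.

**Theorem 4.** *Let $\rho_n=n^{-2/(d+\max\{4+2\beta,\;1+4\beta\})}$.*

*(a) Under Assumption 1,*
$$R_n(\mathcal L(M))\lesssim\begin{cases}\rho_n&\text{if }\beta\ne3/2,\\ \rho_n\log n&\text{if }\beta=3/2.\end{cases}$$

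*(b) Under Assumption 2, for $M\ge M_d$,*
$$R_n(\mathcal L(M))\gtrsim\begin{cases}\rho_n&\text{if }\beta\ne3/2,\\ \rho_n(\log n)^{4/(d+7)}&\text{if }\beta=3/2.\end{cases}$$
*This lower bound already holds for the members of $\mathcal L(M)$ that are concave on $B$ and vanish outside $B$.*

Knowing the support therefore does not remove the second regime. It is caused by steep slopes, which the condition on the derivative in [20] excludes.

Part (a) rests on the decomposition below. Set $F(u)=(e^{-u}-e^{-1})_+$ for $u\in[0,\infty]$. Let $\mathcal W$ be the class of functions $F\circ V$, where $V:\mathbb R^d\to[0,\infty]$ is convex, lower semicontinuous and infinite outside $B$. We call a function $e:\mathbb R^d\to[0,1]$ an *edge of width $t$* if there is a convex set $K\subset B$ such that $e$ vanishes outside $K$ and is constant on $\{x:x+tB\subset K\}$.

**Proposition 5.** *Let $0<\eta\le t\le1$. There is a set $\mathcal E(\eta,t)$ of edges of width $t$, with*
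$$\log|\mathcal E(\eta,t)|\le C\sqrt t\,\eta^{-d/2},$$
*such that every $w\in\mathcal W$ can be written $w=e+w_1+w_2$, where $e\in\mathcal E(\eta,t)$,*
$$\|w_1\|_1\le C\eta\qquad\text{and}\qquad\|D_z^2w_2\|_1\le C|z|^2/t\quad\text{for all }z\in\mathbb R^d .$$
*The constant $C$ depends only on $d$.*

This explains the threshold. At scale $h$ and accuracy $\eta$ we take $t=h^2/\eta$. The candidates then have supports of measure $O(t)$ and entropy $O(\sqrt t\,\eta^{-d/2})$. For fixed $\eta$, the stochastic term in (1) is thus proportional to $h^{3/2-\beta}$.

### 3.3. Estimation of a unimodal density

Let $\mathcal U(M)$ be the set of densities that are bounded by $M$, vanish outside $B$, and have convex level sets $\{f>u\}$.

**Theorem 6.** *Let $\rho_n=n^{-2/(d+5+4\beta)}$. Under Assumption 1, $R_n(\mathcal U(M))\lesssim\rho_n$. Under Assumption 2, and for $M\ge M_d$, $R_n(\mathcal U(M))\gtrsim\rho_n$.*

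Formally setting $d=1$ in Theorems 4 and 6 gives back, for $\beta<1/2$, the exponents $2/(2\beta+5)$ and $1/(2\beta+3)$ of [20].

### 3.4. Estimation of a convex body

Let $\mathcal C(M)$ be the set of densities $\mathbb 1_K/|K|$, where $K\subset B$ is convex and compact with $|K|\ge1/M$.

**Theorem 7.** *Let*
$$\rho_n=\begin{cases}n^{-2/(d+1+4\beta)}&\text{if }\beta<1/2,\\(n\log n)^{-2/(d+3)}&\text{if }\beta=1/2,\\n^{-2/(d+2+2\beta)}&\text{if }\beta>1/2.\end{cases}$$
*Under Assumption 1, $R_n(\mathcal C(M))\lesssim\rho_n$. Under Assumption 2 with $r=1$, and for $M\ge M_d$, $R_n(\mathcal C(M))\gtrsim\rho_n$.*

## 4. Estimation procedure

Both estimators below search over finite nets and use the value of $M$. We make no claim of computational efficiency.

### 4.1. The multiscale combinatorial estimator

We treat the frequency bands separately, as wavelet methods do [12]. For $0\le j\le J$, let $u_j=2\log(n|\mathcal G_j|)$ and
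$$\mathcal S_j=\{\operatorname{sign}(g-g'):g,g'\in\mathcal G_j\},$$
with $\operatorname{sign}(0)=0$. Let $\hat g_j$ minimize over $\mathcal G_j$ the criterion
$$\operatorname{crit}_j(g)=\max_{\sigma\in\mathcal S_j}\Big|\int\sigma g-Z_{u_j}(\Psi_j*\sigma)\Big| .$$
Set $\tilde f=\sum_{j=0}^J\hat g_j$, and choose $\hat f\in\mathcal F$ such that
$$\|\hat f-\tilde f\|_1\le\operatorname{dist}(\tilde f,\mathcal F)+1/n .$$
Since $\tilde f$ takes finitely many values, this choice can be made measurably.

### 4.2. Pairwise tests for convex bodies

For Theorem 7 we use test functions adapted to each pair of bodies. For $0<x\le2$, put
$$s(x)=\begin{cases}x^{1-2\beta}&\text{if }\beta<1/2,\\1/\log(4/x)&\text{if }\beta=1/2,\\x^{1/2-\beta}&\text{if }\beta>1/2.\end{cases}$$
The map $x\mapsto x^2/s(x)$ is non-decreasing, and the rate of Theorem 7 satisfies
$$n\rho_n^{(d+3)/2}\asymp s(\rho_n).\tag{2}$$

**Lemma 1.** *There is $c_2>0$ such that, for all $f,f'\in\mathcal C(M)$ with $D=\|f-f'\|_1>0$, some function $\varphi$ satisfies*
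$$|\varphi|\le1,\qquad\int\varphi(f-f')\ge c_2D,\qquad\|\varphi\|_{H^\beta}^2\lesssim s(D).$$

Let $\mathcal N$ be a maximal $\eta$-separated subset of $\mathcal C(M)$, and let $u=2\log(n|\mathcal N|)$. For each pair $\{f,f'\}$ in $\mathcal N$, take $\varphi$ from Lemma 1. We say that $f$ beats $f'$ if $Z_u(\varphi)$ is closer to $\int\varphi f$ than to $\int\varphi f'$, with ties broken by a fixed order. Following Birgé [1], we let $\hat f$ minimize over $\mathcal N$ the quantity
$$T(f)=\max\{\|f-f'\|_1:f'\text{ beats }f\},\qquad\max\emptyset=0 .$$

## 5. Proofs

We use four standard facts. In (F1) and (F2), the constants depend only on the dimension and on the ball.

**(F1)** (Bronshtein [2].) For $k\ge2$ and $\eta\le1$, the convex subsets of a fixed ball of $\mathbb R^k$ have an $\eta$-net of log-cardinality at most $C\eta^{-(k-1)/2}$. This holds for the Hausdorff distance, and hence for the volume of the symmetric difference.

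**(F2)** If $K\subset B$ is convex and $a\le3$, the points within distance $a$ of $\partial K$ form a set of measure at most $Ca$.

**(F3)** A non-negative unimodal function $f$ on $\mathbb R$ satisfies $\|f(\cdot+z)-f\|_1\le2|z|\sup f$. Integrating over parallel lines gives $\|f(\cdot+z)-f\|_1\lesssim|z|$ for $f$ in $\mathcal W$, $\mathcal L(M)$, $\mathcal U(M)$ or $\mathcal C(M)$. In particular, $\|f-\Phi_h*f\|_1\lesssim h$ on these classes.

**(F4)** If a Lipschitz function $f$ on $\mathbb R$ has a derivative of total variation at most $A$, then $\|D_z^2f\|_1\le Az^2$.

Since $R_n$ is non-increasing in $n$ and at most $2$, it suffices to prove Theorems 4, 6 and 7 for large $n$.

### 5.1. Proof of Proposition 1

Define the real function $\tilde\varphi\in\mathbb L^2$ by $\tilde\varphi^\star=\varphi^\star/\overline{q^\star}$. Plancherel's identity gives
$$\mathbb E\tilde\varphi(Y)=\int\varphi f_0,\qquad\mathbb E\tilde\varphi(Y)^2\le\|f_0*q\|_\infty\|\tilde\varphi\|_2^2\le\tau^2,$$
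where $\tau^2=\kappa^2\|f_0\|_\infty\|\varphi\|_{H^\beta}^2$.

Let $k=\lceil8u\rceil$. If $k\le n$, let $Z_u(\varphi)$ be a median of the means of $\tilde\varphi(Y_i)$ over $k$ disjoint blocks of size $\lfloor n/k\rfloor$, see [9]. By Chebyshev's inequality, each mean has an error larger than $2\tau\lfloor n/k\rfloor^{-1/2}$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-k/8}$.

If $k>n$, take $Z_u(\varphi)=0$ and use $|\int\varphi f_0|\le\tau$. ∎

### 5.2. Proof of Proposition 2

Consider first a single block, drop the index $l$, and put $\varpi=\min(q,1)$. By the third condition of Assumption 2, $\log q$ has a bounded gradient outside a ball. Hence there is $R$ such that
$$q(y-x)\asymp q(y),\qquad|\partial^\alpha q(y-x)|\lesssim q(y)\qquad(|y|\ge R,\ |x|\le2,\ |\alpha|\le m).$$
As $q$ is integrable, it is therefore bounded on $\{|y|\ge R\}$. Using the second condition as well, we get $q(y-x)\gtrsim\varpi(y)$ for all $y$ and all $|x|\le1$.

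We claim that every bounded, possibly complex, function $g$ supported in the unit ball satisfies
$$\int\frac{|g*q|^2}{\varpi}\lesssim\|g\|_{H^{-\beta}}^2.\tag{3}$$
On $\{|y|\le R\}$, the function $\varpi$ is bounded below, and we apply Plancherel's identity with the first condition. For $|y|>R$, take a smooth cutoff $\chi$ that equals $1$ on the unit ball and is supported in the ball of radius $2$. Then
$$|g*q(y)|\le\|g\|_{H^{-\beta}}\|\chi\,q(y-\cdot)\|_{H^m}\lesssim\|g\|_{H^{-\beta}}\,q(y).$$
Since $q^2/\varpi\lesssim q$ in this region, (3) follows.

We now apply (3) to each block in turn, using Fubini's theorem. Any density $f'$ supported in $B$ satisfies $f'*q\gtrsim\prod_l\varpi_l$. So changing $\omega_k$ alters the law of one observation by at most $CQ(g_k)$ in $\chi^2$ divergence. If $c_1$ is small, Pinsker's inequality bounds by $1/2$ the total variation distance between the two laws of the sample. Assouad's argument [22, Chapter 2] then shows that the average risk on the support of $g_k$ is at least $\|g_k\|_1/4$. ∎

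### 5.3. Proof of Theorem 3

Let $\sigma\in\mathcal S_j$. We have $\|\sigma\|_2^2\le2v_j$ and $\sup_\xi\langle\xi\rangle^\beta|\Psi_j^\star(\xi)|\le Ch_j^{-\beta}$, so
$$\|\Psi_j*\sigma\|_{H^\beta}\le Ch_j^{-\beta}\sqrt{v_j}.$$
Put $a_j=\Psi_j*f_0$. Since $\Psi_j$ is even, $\int(\Psi_j*\sigma)f_0=\int\sigma a_j$. By Proposition 1, outside an event of probability at most $\sum_j|\mathcal G_j|^2e^{-u_j}\le1/n$, we have for all $j$
$$\max_{\sigma\in\mathcal S_j}\Big|Z_{u_j}(\Psi_j*\sigma)-\int\sigma a_j\Big|\le\Delta_j:=C\kappa h_j^{-\beta}\sqrt{\|f_0\|_\infty v_ju_j/n}.$$
When this holds, let $g\in\mathcal G_j$ and take $\sigma=\operatorname{sign}(\hat g_j-g)$. Then
$$\|\hat g_j-g\|_1=\int\sigma(\hat g_j-g)\le\operatorname{crit}_j(\hat g_j)+\operatorname{crit}_j(g)\le2\operatorname{crit}_j(g)\le2\|g-a_j\|_1+2\Delta_j .$$
Therefore $\|\hat g_j-a_j\|_1\le3\operatorname{dist}(a_j,\mathcal G_j)+2\Delta_j$. We sum over $j$ and use $\sum_{j\le J}a_j=\Phi_{h_J}*f_0$, together with
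$$\|\hat f-f_0\|_1\le2\|\tilde f-f_0\|_1+\operatorname{dist}(f_0,\mathcal F)+1/n .$$
On the exceptional event the loss is at most $2$, which gives (1). ∎

### 5.4. Proof of Proposition 5

We may suppose that $w=F\circ V$, where $V\ge0$ is smooth on the open unit ball and tends to infinity at its boundary. Indeed, such functions are dense in $\mathcal W$ for the $\mathbb L^1$ norm. To see this for $V\not\equiv\infty$, mollify $\inf_y\{V(y)+k|\cdot-y|\}$ at scale $k^{-2}$ and add $k^{-1}(1-|x|^2)^{-1}$. The result converges pointwise to $V$ on the open ball as $k\to\infty$. The approximation error is absorbed in $w_1$.

Let $V^\#(p)=\sup_y\{\langle p,y\rangle-V(y)\}$. We keep only the steep affine minorants of $V$, by setting
$$V_t(x)=\max\Big\{0,\ \sup_{|p|\ge1/t}\big(\langle p,x\rangle-V^\#(p)\big)\Big\}.$$
This function is convex, and $0\le V_t\le V$. It is infinite outside $B$, because $V^\#(p)\le|p|$.

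**Claim 1.** The function $w_2=F\circ V-F\circ V_t$ satisfies $\|D_z^2w_2\|_1\le C|z|^2/t$.

*Proof.* Let $O=\{|\nabla V|<1/t\}$. This set is open. It is relatively compact in the open ball, since $V\le V(0)+1/t$ on $O$.

For $|x|<1$, the concave map $p\mapsto\langle p,x\rangle-V^\#(p)$ attains its maximum $V(x)$ at $p=\nabla V(x)$. If $x\notin O$, this gives $V_t(x)=V(x)$. If $x\in O$, concavity shows that the supremum over $|p|\ge1/t$ equals the supremum over $|p|=1/t$. So $V_t$ agrees on $O$ with a $(1/t)$-Lipschitz function.

Let $a$ and $b$ be the restrictions of $V$ and $V_t$ to an open chord of $B$, parametrized by length. Outside $O$ we have $a=b$, hence $a'=b'$ almost everywhere there. On $O$, both derivatives lie in $[-1/t,1/t]$. Writing $[\cdot]$ for truncation to this interval, we obtain almost everywhere on the chord
$$(F(a)-F(b))'=F'(a)[a']-F'(b)[b'],\qquad F'(u)=-e^{-u}\mathbb 1_{u<1}.$$

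The function $F'$ is monotone with values in $[-1,0]$, and $a$ is convex. Hence $F'(a)$ has variation at most $2$. The function $[a']$ is monotone and bounded by $1/t$. The same holds for $b$, so the right-hand side has variation at most $8/t$.

Finally, $w_2$ vanishes near both ends of the chord, so this bound holds on the whole line. We apply (F4) and integrate over the lines parallel to $z$ that meet $B$. ∎

**Claim 2.** The function $F\circ V_t$ is an edge of width $t$.

*Proof.* It vanishes outside the convex set $K=\{V_t\le1\}$. Suppose that $x+tB\subset K$. Each affine function in the definition of $V_t$ is at most $1$ on $x+tB$ and has slope at least $1/t$. It is therefore non-positive at $x$, and $V_t(x)=0$. ∎

The next claim adapts Bronshtein's smoothing idea [2] and the counting argument of Kolmogorov and Tikhomirov [16] to a thin box. Set
$$\Pi=[-1,1]^{d-1}\times[-\sqrt{dt},\sqrt{dt}].$$

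**Claim 3.** The convex functions $g$ on $\mathbb R^d$ with $|g(0)|\le1$ and with all subgradients in $\Pi$ have a $C\eta$-net, for the supremum norm on $\Pi$, of log-cardinality at most $C\sqrt t\,\eta^{-d/2}$.

*Proof.* The Moreau envelope $\bar g(z)=\min_y\{g(y)+|z-y|^2/2\}$ has a $1$-Lipschitz gradient. Both $\bar g$ and $\nabla\bar g$ are bounded by $C$ on $2\Pi$. For $y\in\Pi$,
$$g(y)=\max_{z\in2\Pi}\{\bar g(z)-|z-y|^2/2\},$$
because the maximum is attained at $z=y+p$ for any subgradient $p$ of $g$ at $y$. It is thus enough to cover the functions $\bar g$ uniformly on $2\Pi$.

Take a grid of $2\Pi$ with mesh of order $\sqrt\eta$. As $\eta\le t$, it has at most $C\sqrt t\,\eta^{-d/2}$ points. Order them so that consecutive points are neighbours. At each point, record $\bar g$ to accuracy $\eta$ and $\nabla\bar g$ to accuracy $\sqrt\eta$.

By Taylor's formula, two functions with the same record differ by at most $C\eta$ on $2\Pi$. For the same reason, the record at one point leaves at most $C$ possibilities at the next. The first point contributes $C\log(2/\eta)$ to the log-cardinality. This is at most $C\sqrt t\,\eta^{-d/2}$, since $d\ge2$ and $t\ge\eta$. ∎

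It remains to cover the edges $F\circ V_t$ in $\mathbb L^1$. Put
$$K_u=\{V_t\le u\},\qquad E=\{(x,u):0\le u\le1,\ x\in K_u\}.$$
Then $F\circ V_t=\int_0^1e^{-u}\mathbb 1_{K_u}\,du$. If $E$ is empty, this is the zero function, which we include in the net. Otherwise, let
$$S_E(\theta,a)=\sup_{(x,u)\in E}\{\langle\theta,x\rangle-au\}.$$
By the definition of $V_t$, the set $E$ is cut out of $\mathbb R^d\times[0,1]$ by the inequalities
$$\langle\theta,x\rangle-au\le S_E(\theta,a),\qquad|\theta|=1,\quad0<a\le t.$$

Suppose that two such sets $E,E'$ satisfy $|S_E-S_{E'}|\le\eta'$ for all these $(\theta,a)$. Then $x+\eta'B\subset K_u$ implies $x\in K_u'$, and conversely. By (F2), $|K_u\triangle K_u'|\le C\eta'$ for all $u$. So the two edges are within $C\eta'$ of each other in $\mathbb L^1$.

By homogeneity, it suffices to approximate $S_E$ for $\theta$ in each of the $2d$ faces of $[-1,1]^d$ and for $0\le a\le\sqrt d\,t$. On the face $\theta_1=1$, say, consider
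$$g(\vartheta,\tau)=S_E\big((1,\vartheta),\sqrt t\,\tau\big),\qquad(\vartheta,\tau)\in\mathbb R^{d-1}\times\mathbb R.$$
The required arguments lie in $\Pi$. Since $E\subset B\times[0,1]$, we have $|g(0)|\le1$, and the subgradients of $g$ also lie in $\Pi$.

Claim 3, applied to every face, splits the edges into at most $\exp(C\sqrt t\,\eta^{-d/2})$ classes of $\mathbb L^1$ diameter at most $C\eta$. We form $\mathcal E(\eta,t)$ by choosing one edge in each class. Together with Claims 1 and 2, this proves the proposition. ∎

### 5.5. Proof of Theorem 4 (a)

**Claim 4.** Let $0<h\le1$, and let $\Psi$ be an even function supported in $2hB$ with $\|\Psi\|_1\le2$. Suppose that $\int\Psi=0$ or $h=1$. Let $\eta>0$ and $t=\min(1,h^2/\eta)$. There is a finite set $\mathcal G$ of functions with supports of measure at most $Ct$ such that
$$\log|\mathcal G|\le C\sqrt t\,\eta^{-d/2},\qquad\sup_{w\in\mathcal W}\operatorname{dist}(\Psi*w,\mathcal G)\le C\eta .$$
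If $\eta>h$, one may take $\mathcal G=\{0\}$.

*Proof.* We have $\|\Psi*w\|_1\le Ch$, by (F3) if $\int\Psi=0$ and trivially if $h=1$. This settles the case $\eta>h$.

If $\eta\le h^2$, then $t=1$. We apply (F1) in $\mathbb R^{d+1}$ to the sets $\{(x,u):V(x)\le u\le1\}$. This gives a $C\eta$-net of $\mathcal W$ of log-cardinality at most $C\eta^{-d/2}$, which we convolve with $\Psi$.

If $h^2<\eta\le h$, then $\int\Psi=0$ and $\eta\le h\le t$. Take $\mathcal G=\Psi*\mathcal E(\eta,t)$. In the decomposition of Proposition 5,
$$\|\Psi*w_2\|_1=\frac12\Big\|\int\Psi(z)D_z^2w_2\,dz\Big\|_1\le Ch^2/t=C\eta .$$
Moreover, if $e$ is an edge with associated set $K$, then $\Psi*e$ vanishes at distance larger than $t+2h\le3t$ from $\partial K$. We conclude by (F2). ∎

**Claim 5.** Let $j\ge0$, $\eta>0$ and $0<\gamma\le1$. There is a finite set $\mathcal G_j$ such that $\operatorname{dist}(\Psi_j*f,\mathcal G_j)\lesssim\eta$ for all $f\in\mathcal L(M)$, and
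$$v_j\le C_\gamma(h_j^2/\eta)^\gamma,\qquad\log|\mathcal G_j|\lesssim(h_j^2/\eta)^{\gamma/2}\eta^{-d/2}.$$

*Proof.* Up to a null set, $f=Me^{-V}$, where $V$ is convex, lower semicontinuous and satisfies $V(x)\ge|x|/M$. For $u\ge0$, we have $e^{-u}=\sum_{k\ge0}e^{-k}F((u-k)_+)$. Hence
$$f=M\sum_{k\ge0}e^{-k}w^{(k)}(\cdot/\lambda_k),\qquad\lambda_k=M(k+1),\quad w^{(k)}\in\mathcal W.$$

For each $k$, apply Claim 4 to the filter $\lambda_k^d\Psi_j(\lambda_k\cdot)$, with $h=h_j$ and accuracy $\eta e^{k/2}$. All but finitely many of the resulting sets are $\{0\}$. Let $\mathcal G_j$ consist of the sums $M\sum_ke^{-k}g_k(\cdot/\lambda_k)$, with $g_k$ in the $k$-th set.

The approximation error is at most $C\sum_ke^{-k/2}\lambda_k^d\,\eta\lesssim\eta$. Since $\min(1,x)\le x^\gamma$, we also have
$$v_j\lesssim(h_j^2/\eta)^\gamma\sum_k\lambda_k^de^{-k\gamma/2},\qquad\log|\mathcal G_j|\lesssim(h_j^2/\eta)^{\gamma/2}\eta^{-d/2}\sum_ke^{-kd/4}.$$
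Both series converge. ∎

Write $\rho=\rho_n$, and let $J$ be the largest integer such that $h_J\ge\rho$. By (F3), the first line of (1) is $O(\rho)$ for $f_0\in\mathcal F=\mathcal L(M)$. At level $j$, we use Claim 5 with a value of $\gamma$ chosen below and with
$$\eta_j=\big(h_j^{3\gamma-2\beta}/n\big)^{2/(d+4+3\gamma)}.$$

Our choices will give $\eta_j\le\rho\le h_j$. The entropy bound of Claim 5 is then at least of order $\rho^{-1/2}$, so it dominates $\log n$. The $j$-th term of (1) is therefore at most a constant times
$$\eta_j+n^{-1/2}h_j^{-\beta}(h_j^2/\eta_j)^{3\gamma/4}\eta_j^{-d/4}=2\eta_j .$$

If $\beta\ge3/2$, take $\gamma=1$ at every level. Since $1/n=\rho^{(d+1+4\beta)/2}$,
$$\eta_j=\rho\,(\rho/h_j)^{2(2\beta-3)/(d+7)}.$$
The sum over $j\le J$ is $O(\rho)$ when $\beta>3/2$, and $O(\rho\log n)$ when $\beta=3/2$.

If $\beta<3/2$, then $1/n=\rho^{(d+4+2\beta)/2}$ and
$$\eta_j=\rho\,(h_j/\sqrt\rho)^{2(3\gamma-2\beta)/(d+4+3\gamma)}.$$
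Take $\gamma=1$ when $h_j\le\sqrt\rho$, and $\gamma=\beta/3$ otherwise. The exponent is positive in the first range and negative in the second. The terms thus decrease geometrically on both sides of $\sqrt\rho$, and their sum is $O(\rho)$. ∎

### 5.6. Proof of Theorem 4 (b)

Perturbations on flat cells along a curved boundary are classical, see [5, 15, 19]. We use cells of variable thickness that fill the layers
$$\Lambda_t=\{x:t<1-|x|^2<2t\},\qquad0<t\le1/8.$$

**Claim 6.** There is $c_0\in(0,1)$ with the following property. If $\ell^2\le h\le\ell$ and $h\le c_0t$, there are smooth functions $\psi_k$ with disjoint compact supports in $\Lambda_t$ such that
$$\int\psi_k=0,\qquad\|\psi_k\|_\infty\lesssim1,\qquad\sum_k\|\psi_k\|_1\gtrsim t,\qquad Q(\psi_k)\lesssim h^{1+2\beta}\ell^{d-1},$$
and, for all $x,v\in\mathbb R^d$,
$$|v^\top\nabla^2\psi_k(x)v|+\langle\nabla\psi_k(x),v\rangle^2\lesssim\frac{|v|^2}{\ell^2}+\frac{\langle x,v\rangle^2}{h^2}.\tag{4}$$

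*Proof.* Given a centre $x_k\in\Lambda_t$, put $\nu_k=x_k/|x_k|$. Let $A_k$ be the symmetric matrix with eigenvalue $h$ on $\nu_k$ and eigenvalue $\ell$ on $\nu_k^\perp$. Every point $x$ of the cell $x_k+A_kB$ satisfies $|x-x_k|\le\ell$ and $\big||x|-|x_k|\big|\le h+\ell^2\le2h$.

Take spheres whose radii are $5h$ apart and which lie at distance more than $2h$ from $\partial\Lambda_t$. On each sphere, take a maximal $3\ell$-separated set of centres such that all coordinates of $\nu_k$ are at least $1/(2\sqrt d)$. For $c_0$ small, this gives at least $c(t/h)\ell^{1-d}$ disjoint cells in $\Lambda_t$. Their total volume is at least $ct$.

Fix a nonzero smooth function $\psi$ supported in $B$. Put $P(\xi)=(\xi_1\cdots\xi_d)^m$ and $P_k(\xi)=P(hA_k^{-1}\xi)$, and define
$$\psi_k(x)=h^{dm}P(\partial)\big[\psi(A_k^{-1}(x-x_k))\big]=\big(P_k(\partial)\psi\big)\big(A_k^{-1}(x-x_k)\big).$$
This function has integral zero.

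The polynomials $P_k$ have bounded coefficients, because $\|hA_k^{-1}\|=1$. Moreover, $P_k(\nu_k)=P(\nu_k)\ge c$. The map $S\mapsto\|S(\partial)\psi\|_1$ is a norm on the polynomials of degree at most $dm$, so $\|P_k(\partial)\psi\|_1\ge c$. This proves the bounds on $\|\psi_k\|_\infty$ and $\sum_k\|\psi_k\|_1$.

Next,
$$|P(\xi)|\prod_l\langle\xi^{(l)}\rangle^{-\beta_l}\le|\xi|^{dm-\beta}\le(|A_k\xi|/h)^{dm-\beta}.$$
The change of variable $\zeta=A_k\xi$ then gives $Q(\psi_k)\lesssim h^{2\beta}\det A_k=h^{1+2\beta}\ell^{d-1}$.

Finally, the left-hand side of (4) vanishes outside the cell. On the cell it is at most
$$C|A_k^{-1}v|^2\le C\big(|v|^2/\ell^2+\langle\nu_k,v\rangle^2/h^2\big).$$
There we have $|\langle\nu_k,v\rangle|\le2|\langle x,v\rangle|+2\ell|v|$. Since $\ell/h\le1/\ell$, (4) follows. ∎

Let $\delta>0$ be small, and let $\mathcal T$ be a set of $L\ge1$ powers of $2$ in $[\delta/c_0^2,1/8]$. The layers $\Lambda_t$, $t\in\mathcal T$, are disjoint. Define the density
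$$f(x)=\frac aL\sum_{t\in\mathcal T}\Big(1-e^{-(1-|x|^2)/t}\Big)\mathbb 1_B(x).$$
Its normalizing constant $a$ is bounded above and below in terms of $d$. Each summand is concave on $B$. Keeping only the summand of index $t$, we get for $x\in\Lambda_t$
$$-v^\top\nabla^2f(x)v\gtrsim\frac1L\Big(\frac{|v|^2}t+\frac{\langle x,v\rangle^2}{t^2}\Big).\tag{5}$$

In each layer, apply Claim 6 with $\ell=\sqrt\delta$ and $h=\sqrt{t\delta}$. For a small constant $b>0$, put
$$g_{t,k}=\frac{b\delta}{Lt}\,\psi_k .$$
By (4) and (5), all the functions $f+\sum_{t,k}\omega_{t,k}g_{t,k}$ are concave on $B$. They vanish on $\partial B$, so they are non-negative. They are therefore densities, and they belong to $\mathcal L(M)$ for $M\ge M_d$. Claim 6 also gives
$$\sum_{t,k}\|g_{t,k}\|_1\gtrsim b\delta,\qquad Q(g_{t,k})\lesssim b^2L^{-2}\,\delta^{(d+4+2\beta)/2}\,t^{\beta-3/2}.$$

We choose the parameters as follows.

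- If $\beta<3/2$, take $\delta=\rho_n$ and $\mathcal T=\{1/8\}$.
- If $\beta>3/2$, take $\delta=\rho_n$, and let $\mathcal T$ contain only the smallest admissible $t$, so that $t\asymp\delta$.
- If $\beta=3/2$, take $\delta=((\log n)^2/n)^{2/(d+7)}$, and let $\mathcal T$ contain all admissible $t$, so that $L\asymp\log n$.

In each case $nQ(g_{t,k})\lesssim b^2$. For $b$ small enough, Proposition 2 yields $R_n\gtrsim\delta$. ∎

### 5.7. Proof of Theorem 6

*Upper bound.* A density $f\in\mathcal U(M)$ is within $\eta|B|$ of $\eta\sum_{1\le i\le M/\eta}\mathbb 1_{\{f>i\eta\}}$ in $\mathbb L^1$. Applying (F1) to each level set gives a $C\eta$-net of $\mathcal U(M)$ of log-cardinality at most $C\eta^{-(d+1)/2}$.

Let $J$ be the largest integer such that $h_J\ge\rho_n$. Let $\mathcal G_j$ be the convolution of $\Psi_j$ with this net, taken at accuracy
$$\eta_j=(h_j^{-2\beta}/n)^{2/(d+5)}=\rho_n(\rho_n/h_j)^{4\beta/(d+5)}.$$
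Then $v_j\le|3B|$, and the $j$-th term of (1) is $O(\eta_j)$. Since $\beta>0$, these terms sum to $O(\rho_n)$. The remaining terms are $O(\rho_n)$ by (F3).

*Lower bound.* Let $f(x)=a(1-|x|^2)_+$, normalized to be a density, and let $\delta=\rho_n$. Apply Claim 6 with $t=1/8$, $h=\delta$ and $\ell=\sqrt\delta$. Put $g_k=b\delta\psi_k$ and $f_\omega=f+\sum_k\omega_kg_k$. By (4) and the inequality $(y+z)^2\ge y^2/2-z^2$, we have inside $B$
$$-v^\top\nabla^2f_\omega v+\frac{\langle\nabla f_\omega,v\rangle^2}{\delta}\ge2a|v|^2+\frac{2a^2\langle x,v\rangle^2}{\delta}-C(b+b^2)\Big(|v|^2+\frac{\langle x,v\rangle^2}\delta\Big).$$

For $b$ small, this is non-negative, which means that $e^{-f_\omega/\delta}$ is convex on $B$. That function equals $1$ on $\partial B$. Hence $f_\omega$ is non-negative and has convex level sets, so it belongs to $\mathcal U(M)$. Moreover,
$$\sum_k\|g_k\|_1\gtrsim b\delta,\qquad Q(g_k)\lesssim b^2\delta^{(d+5+4\beta)/2}=b^2/n .$$
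Proposition 2 concludes the proof. ∎

### 5.8. Proof of Lemma 1

Let $K,K'$ be the two bodies, and put $\Delta=|K\triangle K'|$. Then $\Delta/|B|\le D\le2M\Delta$. Let $\Delta_0$ be a small constant. If $\Delta\ge\Delta_0$, (F3) shows that $\varphi=\Phi_h*\operatorname{sign}(f-f')$ is suitable for a small constant $h$.

Suppose now that $\Delta<\Delta_0$. Then $K\cap K'$ has volume at least $1/(2M)$, so it contains a ball of radius $r_0=r_0(d,M)>0$. We move the origin to the centre of this ball.

The gauges $N_K$ and $N_{K'}$ are convex and $(1/r_0)$-Lipschitz, and they are at least $|x|/2$. Put $U=(N_K^{-d}-N_{K'}^{-d})/d$. In polar coordinates, for any bounded function $\sigma$ that is homogeneous of degree $0$,
$$\int\sigma(\mathbb 1_K-\mathbb 1_{K'})=\int_{\mathbb S^{d-1}}\sigma U,\qquad\Delta=\int_{\mathbb S^{d-1}}|U|.$$

Fix a smooth function $\omega\ge0$ supported in $[1,2]$ with $\int\omega(a)\,da/a=1$, and put $W(y)=\omega(|y|)U(y)$. Along every line, the gauges have bounded monotone derivatives. The derivative of $W$ along the line therefore has variation at most $C$. By (F4) and the symmetry of $\Phi$,
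$$\|\Phi_\ell*W-W\|_1\le C\ell^2 .$$
Choose $\ell=c\sqrt\Delta$ so that the right-hand side is at most $\Delta/2$, and define
$$\sigma(x)=\int\omega(a)\,(\Phi_\ell*\operatorname{sign}U)(ax/|x|)\,\frac{da}a .$$
Then $|\sigma|\le1$, and the derivatives of $\sigma$ of order $k$ are $O(\ell^{-k})$ on $\{|x|\ge r_0/2\}$. Since $U$ is homogeneous of degree $-d$,
$$\int_{\mathbb S^{d-1}}\sigma U=\int(\Phi_\ell*W)\operatorname{sign}U\ge\|W\|_1-\Delta/2=\Delta/2 .$$

For $\Delta\le h\le\ell$, set
$$\varphi_h=\sigma\cdot\big(\Phi_h*\mathbb 1_{(K\triangle K')+hB}\big).$$
This function is bounded by $1$ and equals $\sigma$ on $K\triangle K'$. By (F2), its support has measure at most $\Delta+Ch\lesssim h$. For $\Delta_0$ small, this support avoids $\{|x|<r_0/2\}$, so the derivatives of $\varphi_h$ of order $k$ are $O(h^{-k})$. It follows that
$$\|\varphi_h\|_{H^k}^2\le C_kh^{1-2k},\tag{6}$$
first for integers $k\ge0$, and then for all real $k\ge0$ by Hölder's inequality. Moreover, for $\Delta_0$ small,
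$$\int\varphi_h(f-f')=\frac1{|K|}\int\sigma(\mathbb 1_K-\mathbb 1_{K'})+\Big(\frac1{|K|}-\frac1{|K'|}\Big)\int_{K'}\varphi_h\ge\frac\Delta{2|B|}-C\Delta\ell\gtrsim D .$$

If $\beta<1/2$, we take $\varphi=\varphi_\Delta$. If $\beta>1/2$, we take $\varphi=\varphi_\ell$. In both cases (6) gives $\|\varphi\|_{H^\beta}^2\lesssim s(D)$.

If $\beta=1/2$, let $\varphi$ be the average of $\varphi_h$ over the $L\asymp\log(1/\Delta)$ powers of $2$ in $[\Delta,\ell]$. For $h\le h'$, (6) gives
$$|\langle\varphi_h,\varphi_{h'}\rangle_{H^{1/2}}|\le\|\varphi_h\|_{H^0}\|\varphi_{h'}\|_{H^1}\lesssim\sqrt{h/h'} .$$
Summing over all pairs yields $\|\varphi\|_{H^{1/2}}^2\lesssim1/L\asymp s(D)$. ∎

### 5.9. Proof of Theorem 7

*Upper bound.* We use the estimator of Section 4.2 with $\eta=A\rho_n$, where $A$ is a large constant. By (F1), $u\lesssim\eta^{-(d-1)/2}$ for large $n$. By Proposition 1, with probability at least $1-n^{-2}$, every pair of $\mathcal N$, at distance $D\ge\eta$, satisfies
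$$\Big|Z_u(\varphi)-\int\varphi f_0\Big|\le C\sqrt{\frac{s(D)}{n\eta^{(d-1)/2}}}\le CD\sqrt{\frac{s(\eta)}{n\eta^{(d+3)/2}}}\le\frac{c_2D}4 .$$
Here we used the monotonicity of $x^2/s(x)$, relation (2), and the choice of $A$.

Let $f^\circ\in\mathcal N$ be within $\eta$ of $f_0$. On the above event, every pair containing $f^\circ$ satisfies $|Z_u(\varphi)-\int\varphi f^\circ|\le\eta+c_2D/4$. So $f^\circ$ beats every element at distance larger than $4\eta/c_2$. If $\hat f\ne f^\circ$, one of the two beats the other, whence
$$\|\hat f-f^\circ\|_1\le\max\{T(\hat f),T(f^\circ)\}=T(f^\circ)\le4\eta/c_2 .$$
The risk is therefore $O(\rho_n)$.

*Lower bound.* Write $x=(z,y)\in\mathbb R^{d-1}\times\mathbb R$. For a smooth function $p$ supported in the unit ball of $\mathbb R^{d-1}$, set
$$G_p(z,y)=\mathbb 1\{y\ge|z|^2+p(z)\}-\mathbb 1\{y\ge|z|^2-p(z)\}.$$
The moments of $G_p$ are odd and continuous functions of $p$. We apply the Borsuk–Ulam theorem on a small sphere in a space of such $p$ of sufficiently large finite dimension. This gives $p\ne0$, with $|p|\le1$ and $\|\nabla^2p\|\le1$, such that all moments of $G=G_p$ of degree less than $m$ vanish. In particular, $\int G=0$ and $|G^\star(\zeta)|\lesssim|\zeta|^m$.

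Let $\delta\le1/16$. Take $N\asymp\delta^{-(d-1)/2}$ points $z_k$ of norm at most $1/4$ that are $3\sqrt\delta$-separated. For $\omega\in\{-1,1\}^N$, put
$$K_\omega=\Big\{(z,y):\ |z|^2-\tfrac12+\delta\sum_k\omega_k\,p\Big(\frac{z-z_k}{\sqrt\delta}\Big)\le y\le0\Big\}.$$
These are convex subsets of $B$. Changing $\omega_k$ from $-1$ to $1$ adds to $\mathbb 1_{K_\omega}$ the function
$$G_k(z,y)=G\Big(\frac{z-z_k}{\sqrt\delta},\ \frac{y+1/2-2\langle z_k,z\rangle+|z_k|^2}{\delta}\Big).$$
All the sets $K_\omega$ therefore have the same volume, which is bounded below in terms of $d$. Their uniform densities form a family as in Proposition 2, with $g_k=G_k/|K_\omega|$ and $\sum_k\|g_k\|_1\asymp\delta$.

Up to a translation and a bounded shear, $G_k$ equals $G(z/\sqrt\delta,y/\delta)$. Since $r=1$, these two maps change $Q$ by at most a constant factor. Writing $\zeta=(\zeta',\zeta_d)$, we get
$$Q(g_k)\lesssim\delta^{(d+1)/2+2\beta}\int\frac{|G^\star(\zeta)|^2}{(\delta|\zeta'|^2+\zeta_d^2)^\beta}\,d\zeta .$$

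To bound this integral, note that
$$\delta|\zeta'|^2+\zeta_d^2\ge\tfrac12(\delta+\zeta_d^2)\min(1,|\zeta|^2).$$
The function $\zeta_d\mapsto\int|G^\star(\zeta)|^2\min(1,|\zeta|^2)^{-\beta}\,d\zeta'$ is bounded and integrable. For the part $|\zeta|\le1$, this follows from $m\ge\beta$. For the rest, it follows from Plancherel's identity, as $G$ is bounded and compactly supported. Hence
$$Q(g_k)\lesssim\delta^{(d+1)/2+2\beta}\Big(1+\int_0^1\frac{da}{(\delta+a^2)^\beta}\Big)\asymp\frac{\delta^{(d+3)/2}}{s(\delta)} .$$
By (2), taking $\delta=c\rho_n$ with $c$ small gives $nQ(g_k)\le c_1$. Proposition 2 then yields $R_n(\mathcal C(M))\gtrsim\rho_n$. ∎

## References

[1] L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42** (2006), 273–325

[2] E. M. Bronshtein, ε-entropy of convex sets and functions. *Siberian Math. J.* **17** (1976), 393–398

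[3] V.-E. Brunel, Adaptive estimation of convex and polytopal density support. *Probab. Theory Related Fields* **164** (2016), 1–16

[4] V.-E. Brunel, J. M. Klusowski, and D. Yang, Estimation of convex supports from noisy measurements. *Bernoulli* **27** (2021), 772–793

[5] E. J. Candès and D. L. Donoho, Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* **30** (2002), 784–842

[6] R. J. Carroll, A. Delaigle, and P. Hall, Testing and estimating shape-constrained nonparametric density and regression in the presence of measurement error. *J. Amer. Statist. Assoc.* **106** (2011), 191–202

[7] F. Comte and C. Lacour, Anisotropic adaptive kernel deconvolution. *Ann. Inst. Henri Poincaré Probab. Stat.* **49** (2013), 569–609

[8] M. del Álamo and A. Munk, Total variation multiscale estimators for linear inverse problems. *Inf. Inference* **9** (2020), 961–986

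[9] L. Devroye, M. Lerasle, G. Lugosi, and R. I. Oliveira, Sub-Gaussian mean estimators. *Ann. Statist.* **44** (2016), 2695–2725

[10] L. Devroye and G. Lugosi, *Combinatorial methods in density estimation*. Springer, New York, 2001

[11] I. Diakonikolas, D. M. Kane, and A. Stewart, Learning multivariate log-concave distributions. In *Proceedings of the Conference on Learning Theory*, PMLR 65, 2017

[12] D. L. Donoho, Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Appl. Comput. Harmon. Anal.* **2** (1995), 101–126

[13] J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** (1991), 1257–1272

[14] A. Goldenshluger and A. Zeevi, Recovering convex boundaries from blurred and noisy observations. *Ann. Statist.* **34** (2006), 1375–1394

[15] A. K. H. Kim and R. J. Samworth, Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** (2016), 2756–2779

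[16] A. N. Kolmogorov and V. M. Tikhomirov, ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** (1959), no. 2, 3–86

[17] G. Kur, Y. Dagan, and A. Rakhlin, Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. 2019, arXiv:1903.05315

[18] O. V. Lepski and T. Willer, Oracle inequalities and adaptive estimation in the convolution structure density model. *Ann. Statist.* **47** (2019), 233–287

[19] E. Mammen and A. B. Tsybakov, Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23** (1995), 502–524

[20] C. Marteau and M. Sart, Deconvolution for some singular density errors via a combinatorial median of means approach. *Math. Stat. Learn.* **6** (2023), 51–85

[21] J. Schmidt-Hieber, A. Munk, and L. Dümbgen, Multiscale methods for shape constraints in deconvolution: confidence statements for qualitative features. *Ann. Statist.* **41** (2013), 1299–1328

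[22] A. B. Tsybakov, *Introduction to nonparametric estimation*. Springer, New York, 2009

[23] Y. G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** (1985), 768–774
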